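\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\Bb}{\mathcal B_b}
\newcommand{\PP}{\mathcal P}
\newcommand{\U}{\mathbb U}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title[Markov mimics: an elementary proof]{Markov Mimics For Controlled Generators With Norm Dense Domain: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Athreya, Borkar and Gadhiwala gave conditions under which every solution of a relaxed controlled martingale problem on a Polish space has the one dimensional marginals of a Markov solution. We give a short proof of their theorem that uses no semigroup theory. We also show that two of their conditions suffice: solvability for constant controls, and density of the domain in the bounded measurable functions for the supremum norm. These force the generator to be bounded, so the theorem concerns jump processes with bounded rates.
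\end{abstract}

\maketitle

\noindent{\it Keywords: Markov mimic; relaxed control; forward equation; random signs.}

\section{Introduction}

Take a process $X$ on a finite set whose jump rates are bounded but may depend on the whole past. Replace each rate at time $t$ by its conditional expectation given $X_t$, and run the Markov chain $X'$ with the new rates and the same initial law. The laws of $X_t$ and $X'_t$ solve the same linear differential equation, so they are equal. One calls $X'$ a \emph{Markov mimic} of $X$. For a general generator the equation is still available, but its solution need not be unique.

For It\^o processes, mimicking theorems were proved by Gy\"ongy \cite{G} and Borkar \cite{B} under non-degeneracy conditions, and later by Brunick and Shreve \cite{BS} without them. For controlled martingale problems, Bhatt and Borkar \cite{BB} and Kurtz and Stockbridge \cite{KS} match the marginals using a control that depends only on time and the current state. Such a control does not by itself make the process Markov. Athreya, Borkar and Gadhiwala \cite[Theorem 2.4]{ABG} obtain a Markov process under the assumptions (A1)--(A5) recalled below. Their argument invokes the Lumer--Phillips theorem, solves a backward equation inside the domain of the generator, and uses the solution as a time dependent test function.

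In this note we prove that theorem by the finite state argument above (Theorem \ref{thm:main}). This is possible because of two parts of (A3): the problem is solvable for constant controls, and the domain is dense in the bounded measurable functions for the supremum norm. Testing against a function with random signs shows that such a generator is bounded, uniformly in the control (Lemma \ref{lem:bound}). One Gronwall iteration then gives both the marginals and the Markov property. The same bound shows that (A4) and (A5) are automatic (Proposition \ref{prop:jump}). It also limits the scope of the theorem, here as in \cite{ABG}, to jump processes with bounded rates. Diffusions do not satisfy the stated assumptions.

The ingredients have precedents. Lemma \ref{lem:bound} is a version, for controlled martingale problems, of the fact that strongly continuous semigroups on spaces such as $L^\infty$ have bounded generators; see Kishimoto and Robinson \cite{KR} and Lotz \cite{L}. Its first half could be deduced from Schur's theorem on $\ell^1$. We use instead the familiar device of extracting a diagonal by averaging over signs. Its second half adapts the textbook argument for norm continuous semigroups. Mimicking through the forward equation appears in Bentata and Cont \cite{BC}, in Hobson \cite{H} together with Gronwall's lemma, and in Feinberg, Mandava and Shiryaev \cite{FMS}. The last of these is the closest result, as it gives Markov mimics for controlled processes that are assumed to be of jump type. Deducing the Markov property from uniqueness is classical \cite[Theorem 4.4.2]{EK}. Our contribution is to notice that the hypotheses of \cite{ABG} imply boundedness, and to prove this directly.

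Section \ref{sec:mimics} gives the assumptions, the theorem and its proof, followed by an explicit construction of the mimic. Section \ref{sec:ex} has two examples on the role of the density assumption.

\section{Markov mimics}\label{sec:mimics}

Let $E$ and $\U$ be Polish spaces. We write $\PP(\cdot)$ for the Borel probability measures on a space and $\Bb(\cdot)$ for the bounded Borel functions, with supremum norm $\|\cdot\|$. For a finite signed measure $m$, put $m(f)=\int f\,dm$ and $\|m\|=\sup_{\|f\|\le1}|m(f)|$. Time runs over an interval $J$, which may be $[0,T]$ or $[0,\infty)$.

Fix a subspace $\D\subset\Bb(E)$ and a linear map $\A:\D\to\Bb(E\times\U)$. For $u\in\U$ and $\eta\in\PP(\U)$ set
\[
\A^uf(x)=\A f(x,u),\qquad \bar\A f(x,\eta)=\int_\U\A f(x,u)\,\eta(du).
\]

\begin{definition}
Let $\nu\in\PP(E)$. A \emph{solution} of the relaxed controlled martingale problem for $(\A,\nu)$ is a progressively measurable $E\times\PP(\U)$-valued process $(X,U)$ on a filtered probability space such that $X_0$ has law $\nu$ and
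\begin{equation}\label{eq:mp}
f(X_t)-f(X_0)-\int_0^t\bar\A f(X_s,U_s)\,ds
\end{equation}
is a martingale for each $f\in\D$. The case $U\equiv\delta_u$ is the martingale problem for $(\A^u,\nu)$.

A \emph{Markov control} is a measurable map $v:E\times J\to\PP(\U)$. If $U_s=v(X_s,s)$, we call $X$ a solution with control $v$. A \emph{Markov solution} is a family of solutions, one from each $x\in E$, whose laws $\Prob_x$ obey the (two parameter) Chapman--Kolmogorov equation. Started from $\nu$, it is the solution with law $\int\Prob_x\,\nu(dx)$.
\end{definition}

\noindent{\bf Assumptions.} The hypotheses of \cite{ABG} are as follows.
\begin{enumerate}
\item[(A1)] The graph of $\A$ lies in the bounded pointwise closure of a countable subset of itself.
\item[(A2)] $\D$ is a point separating algebra containing $\mathbf 1$, and $\A\mathbf 1=0$.
\item[(A3)] For all $u\in\U$ and $x\in E$:
\begin{enumerate}
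\item[(i)] the martingale problem for $(\A^u,\delta_x)$ has an r.c.l.l.\ solution;
\item[(ii)] $\A^u$ is dissipative;
\item[(iii)] $\D$ is dense in $\Bb(E)$;
\item[(iv)] $I-\A^u$ maps $\D$ onto $\Bb(E)$.
\end{enumerate}
\item[(A4)] Each solution $(X,U)$ has a Markov control $\bar v$ such that, for every $f\in\D$ and almost every $s\in J$,
\begin{equation}\label{eq:proj}
\E[\bar\A f(X_s,U_s)\mid X_s]=L_sf(X_s)\ \text{ a.s.},\quad\text{where } L_sf(x):=\bar\A f(x,\bar v(x,s)).
\end{equation}
A solution with control $\bar v$ exists for every initial law.
\item[(A5)] There is a Markov solution with control $\bar v$.
\end{enumerate}

\begin{remark}
Density in (A3)(iii) refers to the supremum norm. This is the norm in which \cite{ABG} uses (A3) to apply the Lumer--Phillips theorem. Our (A4) asks slightly less than the original, which has \eqref{eq:proj} for every $s$ and a solution in its natural filtration.
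\end{remark}

The following statement contains \cite[Theorem 2.4]{ABG}.

\begin{theorem}\label{thm:main}
Assume {\rm(A3)(i)}, {\rm(A3)(iii)} and {\rm(A4)}. Let $(X,U)$ solve the relaxed controlled martingale problem for $(\A,\nu)$, and let $\bar v$ be as in {\rm(A4)}. Then there is a solution $X'$ for $(\A,\nu)$ with control $\bar v$. Every such $X'$ is a Markov process and satisfies
\[
X'_t\stackrel{d}{=}X_t\qquad\text{for all } t\in J.
\]
In particular, under {\rm(A5)} one may take for $X'$ a Markov solution started from $\nu$.
\end{theorem}

The proof rests on one lemma.

\begin{lemma}\label{lem:bound}
Assume {\rm(A3)(i)} and {\rm(A3)(iii)}. There is $C\in(0,\infty)$ such that $\|\A f\|\le C\|f\|$ for all $f\in\D$.
\end{lemma}

\begin{proof}
For each $(x,u)$ choose a solution for $(\A^u,\delta_x)$, and let $p^{x,u}_t$ be its law at time $t$. Taking expectations in \eqref{eq:mp} gives
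\begin{equation}\label{eq:dynkin}
p_t^{x,u}(f)-f(x)=\int_0^tp_s^{x,u}(\A^uf)\,ds,\qquad f\in\D.
\end{equation}
We claim that
\[
\varepsilon(h):=\sup\big\{1-p_t^{x,u}(\{x\}):\ x\in E,\ u\in\U,\ t\le h\big\}\longrightarrow0\quad\text{as } h\downarrow0.
\]
Take any sequences $x_n\in E$, $u_n\in\U$ and $t_n\to0$, and write $p_n=p_{t_n}^{x_n,u_n}$. For $f\in\Bb(E)$ and $g\in\D$, \eqref{eq:dynkin} gives $|p_n(f)-f(x_n)|\le2\|f-g\|+t_n\|\A g\|$. Since $\D$ is dense,
\begin{equation}\label{eq:all}
p_n(f)-f(x_n)\longrightarrow0\qquad\text{for every } f\in\Bb(E).
\end{equation}
Attach independent fair signs $\xi(y)=\pm1$ to the points $y$ of the countable set $\{x_n:n\ge1\}$, and put $\xi=0$ elsewhere. Every realisation of $\xi$ lies in $\Bb(E)$, and $\E[\xi(x_n)\xi(y)]=\mathbf 1_{\{y=x_n\}}$. Hence, by \eqref{eq:all} and bounded convergence,
\[
1-p_n(\{x_n\})=\E\big[\xi(x_n)\big(\xi(x_n)-p_n(\xi)\big)\big]\longrightarrow0.
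\]
This proves the claim.

For $s\le h$, the integrand in \eqref{eq:dynkin} differs from $\A f(x,u)$ by at most $2\varepsilon(h)\|\A f\|$. Thus
\begin{equation}\label{eq:quot}
\Big|\A f(x,u)-\frac{p_h^{x,u}(f)-f(x)}{h}\Big|\le2\varepsilon(h)\|\A f\|.
\end{equation}
Fix $h>0$ with $\varepsilon(h)\le\frac14$. Taking the supremum over $(x,u)$ yields $\|\A f\|\le\frac2h\|f\|+\frac12\|\A f\|$. As $\|\A f\|$ is finite, $C=4/h$ will do.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:bound}, $\|L_sf\|\le C\|f\|$ for all $s\in J$ and $f\in\D$. Fix $r\in J$, and suppose that signed measures $m_t$, $t\ge r$, satisfy $\|m_t\|\le2$ and
\begin{equation}\label{eq:fwd}
m_t(f)=\int_r^tm_s(L_sf)\,ds,\qquad f\in\D.
\end{equation}
Since $\D$ is dense, $\|m_t\|$ can be computed on the unit ball of $\D$. Induction in \eqref{eq:fwd} therefore gives $\|m_t\|\le2C^n(t-r)^n/n!$ for every $n\ge0$, so $m_t=0$.

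By (A4) there is a solution for $(\A,\nu)$ with control $\bar v$. Let $X'$ be any such solution, with filtration $(\F'_t)$. We use the preceding observation twice.

\emph{Marginals.} Take $r=0$ and $m_t(f)=\E f(X_t)-\E f(X'_t)$. Take expectations in \eqref{eq:mp} for both processes, use \eqref{eq:proj} for $X$, and subtract. The result is \eqref{eq:fwd}. Hence $X_t$ and $X'_t$ have the same law.

\emph{Markov property.} Take $r\in J$ and $G\in\F'_r$. Put $Z=\mathbf 1_G-\Prob(G\mid X'_r)$ and $m_t(f)=\E[Zf(X'_t)]$. Then $m_r=0$, and $Z$ is $\F'_r$-measurable with $|Z|\le1$. So the martingale property gives \eqref{eq:fwd}, and $m_t=0$. For $t\ge r$ and $f\in\Bb(E)$ this says
\[
\E[\mathbf 1_Gf(X'_t)]=\E\big[\Prob(G\mid X'_r)f(X'_t)\big]=\E\big[\mathbf 1_G\,\E[f(X'_t)\mid X'_r]\big].
\]
Therefore $\E[f(X'_t)\mid\F'_r]=\E[f(X'_t)\mid X'_r]$.

Finally, the Markov solution in (A5), started from $\nu$, is one admissible choice of $X'$.
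\end{proof}

\begin{remark}\mbox{}
\begin{itemize}
\item The argument in \cite{ABG} needs an evolution family for $(L_s)$, invariance of $\D$ under that family, the backward equation, and an extension of \eqref{eq:mp} to time dependent functions. The semigroup results quoted there concern a single time independent generator, while $\bar v$ is only measurable in $(x,s)$. Those steps therefore need further justification. None of them occurs above, and neither do (A1), (A2), (A3)(ii) or (A3)(iv).
\item With all of (A3), one could also reach Lemma \ref{lem:bound} by combining the Lumer--Phillips theorem, Lotz's theorem \cite{L} on Grothendieck spaces with the Dunford--Pettis property, and the uniform boundedness principle. The direct proof replaces all three. It does not even require the laws $p_t^{x,u}$ to form a semigroup or to be measurable in $(x,u)$.
\end{itemize}
\end{remark}

We end with a complement, which was not used above. It removes (A4) and (A5) from the theorem and describes the mimic.

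\begin{proposition}\label{prop:jump}
Assume {\rm(A3)(i)} and {\rm(A3)(iii)}, and let $C$ be as in Lemma \ref{lem:bound}. There is a probability kernel $\pi$ from $E\times\U$ to $E$ such that
\begin{equation}\label{eq:jump}
\A f(x,u)=C\int_E\big(f(y)-f(x)\big)\,\pi(x,u,dy),\qquad f\in\D.
\end{equation}
Moreover {\rm(A4)} and {\rm(A5)} hold, with a Markov solution whose paths are piecewise constant and r.c.l.l.
\end{proposition}

\begin{proof}
Fix $(x,u)$ and let $q_h=(p_h^{x,u}-\delta_x)/h$. By \eqref{eq:quot}, Lemma \ref{lem:bound} and density,
\[
\|q_h-q_{h'}\|\le2C\big(\varepsilon(h)+\varepsilon(h')\big).
\]
So, as $h\downarrow0$, $q_h$ converges in norm to a signed measure $q$, and $q(f)=\A f(x,u)$ for $f\in\D$. We have $\|q\|\le C$, $q(E)=0$, and $q\ge0$ on $E\setminus\{x\}$. Hence $\pi(x,u,\cdot):=\delta_x+q/C$ is a probability measure satisfying \eqref{eq:jump}. The map $(x,u)\mapsto\int f(y)\,\pi(x,u,dy)$ is measurable for $f\in\D$ by \eqref{eq:jump}, and then for $f\in\Bb(E)$ by density.

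Given a solution $(X,U)$, consider the finite measure $e^{-s}ds\,\E[\delta_{X_s}(dx)U_s(du)]$, and let $\bar v(x,s)$ be a regular conditional law of $u$ given $(x,s)$. For $f\in\D$ and a Borel set $B\subset E$, it follows that
\[
\E[\mathbf 1_B(X_s)\bar\A f(X_s,U_s)]=\E[\mathbf 1_B(X_s)L_sf(X_s)]\quad\text{for almost every } s.
\]
Letting $B$ range over a countable algebra that generates the Borel sets gives \eqref{eq:proj}.

Now start $X'$ from any law and take an independent Poisson clock of rate $C$. When the clock rings at time $s$ and the state is $x$, draw $u$ from $\bar v(x,s)$ and then the new state from $\pi(x,u,\cdot)$, using fresh randomness. By the Poisson compensation formula and \eqref{eq:jump}, $f(X'_t)-f(X'_0)$ has compensator $\int_0^tL_sf(X'_s)\,ds$ for $f\in\D$. So $X'$ is a solution with control $\bar v$. The same rule, run from $x$ at time $r$, defines kernels $P_{r,t}(x,\cdot)$. These satisfy the Chapman--Kolmogorov equation, because the randomness used on disjoint time intervals is independent.
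\end{proof}

\subsection{Examples}\label{sec:ex}

The first example identifies the operators to which the theorem applies.

\begin{example}
Let $\lambda\ge0$ be bounded and measurable on $E\times\U$, let $\gamma$ be a probability kernel from $E\times\U$ to $E$, and put
\[
\A f(x,u)=\lambda(x,u)\int_E\big(f(y)-f(x)\big)\,\gamma(x,u,dy),\qquad \D=\Bb(E).
\]
Then (A3)(iii) is trivial, and (A3)(i) follows from the Poisson construction above. So every solution has a Markov mimic, with no continuity or compactness condition; compare \cite[Corollary 2]{FMS}.

Conversely, by Proposition \ref{prop:jump}, every operator satisfying (A3) is a restriction of one of this form. The diffusion generator with domain $C_0^2(\mathbb R^d)$, offered as an application in \cite[Example 1]{ABG}, does not satisfy (A3)(iii), since uniform limits of continuous functions are continuous.
\end{example}

One might hope to include differential operators by writing $C_b(E)$ for $\Bb(E)$ in (A3). Both the argument of \cite{ABG} and ours conclude that the Markov solution supplied by (A5) is a mimic. After this change, that conclusion is false.

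\begin{example}
Let $E=\mathbb R/2\pi\mathbb Z$, $\U=\{-1,1\}$, $J=[0,1]$, $\D=C^1(E)$ and $\A f(x,u)=uf'(x)$. Then (A1) and (A2) hold. Each $\A^u$ generates a rotation group on $C(E)$, so (A3) holds with $C(E)$ in place of $\Bb(E)$.

Let $\sigma$ be a fair sign, $X_t=\sigma t$ and $U_t=\delta_\sigma$. Taking $f=\sin$ in \eqref{eq:proj} forces $\bar v(\pm s,s)=\delta_{\pm1}$ for almost every $s$. Hence, for every version of $\bar v$, the deterministic process $X'_t=t$ is a solution with control $\bar v$. It is Markov, but it does not mimic $X$. For the version equal to $\delta_{-1}$ on $\{x=-s\}$ and to $\delta_1$ elsewhere, it belongs to the Markov solution $X'_t=x+t$, $x\in E$.

Here $X$ is its own Markov mimic, so the example does not rule out the existence of some Markov mimic under the altered assumptions. We make no claim about that different question. See \cite{P} for recent work on a related problem for continuous paths.
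\end{example}

\end{document}
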